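\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ut}{\underline\tau}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Non-monotone Step-Sizes and the Exact Ergodic Rate of Adaptive Golden Ratio Primal--Dual Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the arithmetic mean of the iterates converges in adaptive golden ratio primal--dual algorithms. The rate stated in the literature, for both the objective residual and the feasibility violation, is $\mathcal O(1/N)$. We prove that the true rate is $o(1/\sqrt N)$ and that it cannot be improved. Given any sequence $\mu_N\to0$, we construct a single convex problem in four variables, with a globally smooth differentiable term and a Lipschitz nonsmooth term, on which both residuals and the primal objective gap are at least $\mu_N/\sqrt N$ for infinitely many $N$. The lower bound holds for a general class of step-size rules that recover after a decrease, and for all averaging weights bounded by a given multiple of $1/N$. For the algorithm of Soe and Vetrivel (2026), it follows that the arithmetic mean has the $\mathcal O(1/N)$ rate on all problems if and only if the convex combination parameter equals the golden ratio. The main tool is a determinant identity which forces the method to spend most of its iterations where the curvature is large.
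\end{abstract}

\section{Introduction}

Given finite-dimensional real Hilbert spaces $\mathbb H_1$ and $\mathbb H_2$, consider the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb H_1}\ F(x):=f(x)+g(Kx)+h(x).
\end{equation}
Here $f$ and $g$ are proper, convex and lower semicontinuous, $K:\mathbb H_1\to\mathbb H_2$ is linear and nonzero, and $h:\mathbb H_1\to\R$ is convex with a locally Lipschitz gradient.

With fixed step-sizes, the standard primal--dual methods for \eqref{prob} achieve the rate $\mathcal O(1/N)$ at the arithmetic mean of their first $N$ iterates \cite{CP,CY}. Adaptive methods let the step-size fall and rise with the curvature of $h$ observed along the run. We ask what this freedom does to the arithmetic mean. For the adaptive golden ratio methods, the answer is that it halves the exponent of the rate.

\section{Notation and preliminaries}

We write $\varphi=(1+\sqrt5)/2$ and $\one=(1,1)\in\R^2$. The coordinatewise positive part of $\xi$ is $\xi_+$. For $s,t\in\R^2$, $\det(s,t)$ is the determinant with columns $s,t$, and $t^{(2)}$ is the second coordinate of $t$. For any sequence, $\Delta x_n:=x_n-x_{n-1}$.

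\subsection{Residuals and averages}

Put $\Phi(x,w):=f(x)+h(x)+g(w)$, so that \eqref{prob} amounts to minimising $\Phi$ subject to $Kx=w$.

\begin{assumption}\label{ass:saddle}
There is a saddle point, that is, a triple $(x^*,w^*,y^*)$ with $-K^*y^*\in\partial f(x^*)+\nabla h(x^*)$, $y^*\in\partial g(w^*)$ and $Kx^*=w^*$.
\end{assumption}

With $\Phi^*:=\Phi(x^*,w^*)=\min F$, define
\[
\mathbb J(x,w,y):=\Phi(x,w)-\Phi^*+\langle y,Kx-w\rangle .
\]
The function $\mathbb J(\cdot,\cdot,y^*)$ is convex and nonnegative. We call $|\Phi(x,w)-\Phi^*|$ the \emph{objective residual} and $\|Kx-w\|$ the \emph{feasibility violation}.

For $B\ge1$, a \emph{$B$-flat average} of a sequence $(x_n,w_n)$ is a point
\[
(\widetilde x_N,\widetilde w_N)=\sum_{n=1}^N\pi_n(x_n,w_n),
\qquad \sum_{n=1}^N\pi_n=1,\qquad 0\le\pi_n\le\frac BN .
\]
The weights may depend on $N$ and on the whole run. The case $B=1$ is the arithmetic mean. Larger values of $B$ allow the mean of the last half of the iterates, and the polynomial weights of \cite{GKG}.

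We shall use two known interpolation results. Part (i) is classical, and part (ii) is due to \cite{THG} for finite families and to \cite{AM} in general.

\begin{lemma}\label{lem:interp}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $(y_i,w_i,g_i^*)$ be a bounded family with $g_n^*\ge g_i^*+\langle w_i,y_n-y_i\rangle$ for all $i,n$. Then $g(w):=\sup_n\{\langle y_n,w\rangle-g_n^*\}$ is convex and Lipschitz, $g(w_i)=\langle y_i,w_i\rangle-g_i^*$ and $y_i\in\partial g(w_i)$.
\item Let $L>0$, and let $(x_i,p_i,h_i)$ be a family such that, for all $i,n$,
\begin{equation}\label{coco}
h_n\ge h_i+\langle p_i,x_n-x_i\rangle+\frac1{2L}\|p_n-p_i\|^2 .
\end{equation}
Then there is a convex function $h$ on the whole space, with $L$-Lipschitz gradient, such that $h(x_i)=h_i$ and $\nabla h(x_i)=p_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the supremum at $w_i$ is attained by $n=i$. For (ii), the function $p\mapsto\sup_n\{\langle x_n,p\rangle-h_n+\|p-p_n\|^2/(2L)\}$ is closed and $(1/L)$-strongly convex. By \eqref{coco}, at $p_i$ it has the value $\langle x_i,p_i\rangle-h_i$ and the subgradient $x_i$. Let $h$ be its conjugate.
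\end{proof}

\section{Background and motivation}

The golden ratio step was introduced by Malitsky \cite{Mal} for variational inequalities and brought to primal--dual splitting by Chang and Yang \cite{CY}. Its adaptive versions for \eqref{prob} in \cite{STV,SV,Soe} share the following form.

\begin{algorithm}[H]
\caption{Adaptive golden ratio primal--dual algorithm for \eqref{prob}}\label{alg}
\textbf{Input.} $x_0=z_0\in\mathbb H_1$, $y_0\in\mathbb H_2$, $\psi>1$, $\beta>0$, $\tau_0>0$. Put $a=1-1/\psi$ and $\tau_{-1}=\psi\tau_0$.

\textbf{for} $n=1,2,\dots$ \textbf{do}

\quad\textbf{Step 1} (Primal update)
\[
z_n=ax_{n-1}+\tfrac1\psi z_{n-1},\qquad
x_n=\prox_{\tau_{n-1}f}\bigl(z_n-\tau_{n-1}K^*y_{n-1}-\tau_{n-1}\nabla h(x_{n-1})\bigr).
\]
\quad\textbf{Step 2} (Step-size) Choose $\tau_n$, and $\sigma_n=\beta\tau_n$, using
\[
L_n=\|\nabla h(x_n)-\nabla h(x_{n-1})\|/\|x_n-x_{n-1}\|\qquad(0/0:=0).
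\]
\quad\textbf{Step 3} (Dual update)
\[
w_n=\prox_{g/\sigma_n}(y_{n-1}/\sigma_n+Kx_n),\qquad y_n=y_{n-1}+\sigma_n(Kx_n-w_n).
\]
\textbf{end for}
\end{algorithm}

The first step-size rule of interest is
\begin{equation}\label{ruleA}
\tau_n=\min\Bigl\{\rho\tau_{n-1},\ \frac{\alpha_n\alpha_{n-1}\psi^2}{(L_n^2+\beta\psi\|K\|^2)\,\tau_{n-2}},\ \tau_{\max}\Bigr\},
\qquad \rho=\psi^{-1}+\psi^{-2},
\end{equation}
where $\psi\in(1,\varphi]$ and $0<\underline\alpha\le\alpha_n\le1/3$. We have eliminated the usual auxiliary variable $\theta_n=\psi\tau_n/\tau_{n-1}$. For $\alpha_n\equiv1/3$ and $\tau_{\max}<\infty$ this is aEGRPDA of Soe, Tam and Vetrivel \cite{STV}, as recalled in \cite[Algorithm 1]{SV}. For $\tau_{\max}=\infty$ it is PF-GRPDA of Soe and Vetrivel \cite[Algorithm 2]{SV}. The most recent method, AE-GRPDA \cite{Soe}, takes $\psi\in(1,3)$ and
\begin{equation}\label{ruleB}
\tau_n=\min\Bigl\{\rho\tau_{n-1},\ \frac{\bar m}{L_n+\sqrt\beta\,\|K\|}\Bigr\},
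\end{equation}
with $\rho>1$ and $\bar m=\sigma/2$ in the ranges \cite[(9)--(11)]{Soe}.

For all three methods, both residuals of the arithmetic mean are stated to be $\mathcal O(1/N)$; see \cite[Theorem 4.2]{SV}, \cite[Theorem 4.2]{Soe}, and \cite[Theorem 5.1]{STV} as quoted in \cite[Section 3]{SV}. The proofs in \cite{SV,Soe} control the terms $\tau_n\mathbb J(x_n,w_n,y)$ and then pass to equal weights. This is legitimate for $y=y^*$, where the terms are nonnegative. To bound the two residuals, however, $y$ must range over a ball, and then the terms can have either sign. We show that the conclusion itself fails.

The mechanism is as follows. A weak coupling $\omega$ makes the iterates circle the solution for about $\omega^{-2}$ steps, with residuals of size $\omega$. With a fixed step-size these residuals cancel in the mean. If $h$ is stiff over one arc of the circle, an adaptive method takes many short steps there, and the mean is drawn towards that arc. The difficulty is to prove this without knowing the step-sizes, which are driven by an unstable oscillation and need not follow a regular pattern.

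Slow rotations are the standard source of $N^{-1/2}$ lower bounds for \emph{last} iterates \cite{GPDO}, and we borrow that idea. The closest negative result for averages that we know is \cite{CSYZZ}. It concerns the KKT residual of ADMM, for which the averaged feasibility and objective errors remain $\mathcal O(1/N)$. Sums of adaptive golden ratio step-sizes are bounded from below in \cite{ABM}, whereas we need to bound them from above. Convex counterexamples built by interpolation across infinitely many scales appear, with a different construction, in \cite{BP}.

\begin{table}[htbp]
\centering
\caption{Rates for the objective residual and the feasibility violation in Algorithm~\ref{alg}.}
\smallskip
\begin{tabular}{lll}
\toprule
Step-size rule & Weights & Rate\\
\midrule
\eqref{ruleA} or \eqref{ruleB} & proportional to $\tau_n$ & $\mathcal O(1/N)$ (standard)\\
\eqref{ruleA} with $\psi=\varphi$ & equal & $\mathcal O(1/N)$\\
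\eqref{ruleA} with $\psi<\varphi$, or \eqref{ruleB} & equal, or $B$-flat & $o(1/\sqrt N)$, sharp (\textbf{this work})\\
\bottomrule
\end{tabular}
\end{table}

The results are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:upper} contains the upper bounds.
\item Section~\ref{sec:model} isolates three properties of a step-size rule and shows that, on a model problem, they confine almost all iterates to one side of the solution.
\item Section~\ref{sec:lower} gives the lower bounds: an explicit problem for each large $N$ (Theorem~\ref{thm:family}), and one problem for infinitely many $N$ (Theorem~\ref{thm:single}).
\end{itemize}

\section{Upper bounds for flat averages}\label{sec:upper}

We start from the known descent inequality. For \eqref{ruleA} it is obtained in the proofs of \cite[Lemmas 4.1 and 4.2]{SV}, which apply unchanged with a cap. For \eqref{ruleB} it is in \cite[Lemmas 4.1 and 4.2, and the proof of Theorem 4.1]{Soe}. Our lower bounds do not use it.

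\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:saddle}, let Algorithm~\ref{alg} use \eqref{ruleA} or \eqref{ruleB}. Then $\tau_{\inf}:=\inf_n\tau_n>0$, and there are numbers $E_n\ge\|y_{n-1}-y^*\|^2/\beta$ such that
\[
2\tau_n\mathbb J(x_n,w_n,y^*)+c_1\|\Delta y_n\|^2\le E_n-E_{n+1}\qquad(n\ge1)
\]
and $E_1\le c_2(\|x_0-x^*\|^2+\|x_1-x^*\|^2+\|y_0-y^*\|^2)$. The constants $c_1,c_2>0$ depend only on the parameters of the method.
\end{lemma}

\begin{theorem}\label{thm:upper}
In the setting of Lemma~\ref{lem:descent}, the following assertions hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $B$-flat average satisfies
\[
\|K\widetilde x_N-\widetilde w_N\|\le\frac{B\sqrt{E_1/c_1}}{\beta\tau_{\inf}\sqrt N},
\qquad
|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le\|y^*\|\,\|K\widetilde x_N-\widetilde w_N\|+\frac{BE_1}{2\tau_{\inf}N}.
\]
Both residuals are $o(1/\sqrt N)$. So is $F(\widetilde x_N)-\Phi^*$ if $g$ is Lipschitz.
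\item If $\sum_n|\Delta\tau_n|<\infty$, then both residuals of the arithmetic mean are $\mathcal O(1/N)$. This is the case for \eqref{ruleA} with $\psi=\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 3 gives $Kx_n-w_n=\Delta y_n/(\beta\tau_n)$. Hence, for $0\le k<N$,
\[
\|K\widetilde x_N-\widetilde w_N\|\le\frac{B}{\beta\tau_{\inf}N}\Bigl(\sum_{n\le k}\|\Delta y_n\|+\sqrt N\Bigl(\sum_{n>k}\|\Delta y_n\|^2\Bigr)^{1/2}\Bigr).
\]
The choice $k=0$ gives the first bound. Letting $N\to\infty$ and then $k\to\infty$ gives $o(1/\sqrt N)$. By convexity, $0\le\mathbb J(\widetilde x_N,\widetilde w_N,y^*)\le BE_1/(2\tau_{\inf}N)$, which yields the second bound. Also $F(x)\le\Phi(x,w)+\operatorname{Lip}(g)\|Kx-w\|$.

In (ii), $(y_n)$ is bounded and $(1/\tau_n)$ has bounded variation. Summation by parts shows that $\sum_{n\le N}\Delta y_n/\tau_n$ is bounded, so the feasibility violation is $\mathcal O(1/N)$, and the second bound in (i) applies. If $\psi=\varphi$, then $\rho=1$ and $(\tau_n)$ is nonincreasing.
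\end{proof}

\begin{remark}\label{rem:weighted}
With weights proportional to $\tau_n$, as in \cite{Mal}, the feasibility violation equals $\|y_N-y_0\|/(\beta\sum_{n=1}^N\tau_n)$, and both residuals are $\mathcal O(1/N)$. This change of weights repairs the rate statements quoted above. Our examples do not bear on the convergence of the iterates, nor on the accelerated rates of \cite{SV}, which already use step-size weights.
\end{remark}

\section{A slowly rotating model}\label{sec:model}

From now on $\|K\|=1$, and we only use the following properties of the rule.

\begin{assumption}\label{ass:rule}
The step-size $\tau_n>0$ is determined by $n$, $L_1,\dots,L_n$ and the parameters. There are constants $\rho>1$, $U\ge\psi\tau_0$ and $\kappa,\bar m>0$, with $\bar m\max\{1,\rho-1/\psi\}<1$, such that for all $n\ge1$:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\tau_n\le\min\{\rho\tau_{n-1},U\}$;
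\item $\tau_nL_n\le\bar m$;
\item if $\tau_n<\rho\tau_{n-1}$, then $\tau_n\tau_{n-2}(1+L_n)^2\ge\kappa^2$.
\end{enumerate}
\end{assumption}

Thus the step-size respects the observed curvature, and it grows unless it has a reason not to.

\begin{lemma}\label{lem:rules}
Rule \eqref{ruleA} with $\psi<\varphi$, and rule \eqref{ruleB}, satisfy Assumption~\ref{ass:rule}.
\end{lemma}

\begin{proof}
In both cases $\rho>1$ and $\tau_{n-2}\ge\tau_n/\rho^2$. Take $U=\max\{\psi\tau_0,\beta^{-1/2}\}$.

For \eqref{ruleA} we get $\tau_n^2(L_n^2+\beta\psi)\le\rho^2\psi^2/9<4/9$, and $\rho-1/\psi=\psi^{-2}<1$. We may take $\bar m=2/3$ and $\kappa=\min\{\underline\alpha\psi/\sqrt{1+\beta\psi},\tau_{\max}/\rho\}$.

For \eqref{ruleB} take $\kappa=\bar m/(\rho(1+\sqrt\beta))$. The conditions \cite[(9)--(11)]{Soe} provide $s_1,s_2>0$, called $\chi$ and $\zeta$ there, with $s_1+s_2=1+1/\psi<2$ and
\[
\rho<\frac{2s_1}\psi+\sqrt{s_1s_2},\qquad
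\bar m<\frac{s_1s_2}{4(s_2+s_1/\psi^2)}\le\min\Bigl\{\frac{s_1}4,\frac{\psi\sqrt{s_1s_2}}8\Bigr\}.
\]
Therefore $\rho\bar m<s_1\sqrt{s_1s_2}/2<1$, which suffices.
\end{proof}

\subsection{The model recursion}

Write $x=(\xi,t)\in\R^2\times\R^2$. For $\Lambda\ge2$, let $d:=1/(40\Lambda)$ and
\[
\ell(\xi):=1-\Bigl(1-\frac1\Lambda\Bigr)\bigl(2\|\xi_+\|^2-1\bigr)_+^2,\qquad
H(\xi,t):=\frac{\|t\|^2}{2\ell(\xi)},\qquad
\Omega:=\{\|\xi\|\le1+d,\ \|t\|\le1\}.
\]
The curvature of $H$ in the $t$-directions is $1/\ell(\xi)$. On the unit circle it equals $\Lambda$ throughout the first quadrant, and $1$ where $\langle\one,\xi\rangle\le0$.

\begin{lemma}\label{lem:H}
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $\Omega$ we have $1/(2\Lambda)\le\ell\le1$. There is $L=L(\Lambda)$ such that the family $(x,\nabla H(x),H(x))$, $x\in\Omega$, satisfies \eqref{coco}. In particular, $\nabla H$ is $L$-Lipschitz on $\Omega$.
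\item Let $\|\xi\|\le1+d$. If $\|\xi_+\|^2\le1/2$, then $\ell(\xi)=1$ and $\nabla\ell(\xi)=0$. If $\|\xi_+\|\ge1-d$, then $\ell(\xi)\le2/\Lambda$. If $\ell(\xi)<3/4$, then $\langle\one,\xi\rangle\ge1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\ell$ is concave, with a locally Lipschitz gradient. For $\|\xi\|\le1+2d$ we have $(2\|\xi_+\|^2-1)_+^2\le1+18d$, and so $\ell\ge1/(2\Lambda)$. Hence $H=\sup_p\{\langle p,t\rangle-\ell(\xi)\|p\|^2/2\}$ is convex on the closed $d$-neighbourhood $\Omega'$ of $\Omega$, and its gradient has some Lipschitz constant $L'$ there.

Put $L=3L'/d$. For $x,x'\in\Omega$ and $p=\nabla H(x')-\nabla H(x)$, the point $x'-p/L$ lies in $\Omega'$, because $\operatorname{diam}\Omega<3$. The function $H_x:=H-\langle\nabla H(x),\cdot\rangle$ is minimised over $\Omega'$ at $x$. Thus $H_x(x)\le H_x(x'-p/L)\le H_x(x')-\|p\|^2/(2L)$, which is \eqref{coco}.

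(ii) The first claim is clear. In the second, $\ell\le1/\Lambda+8d$. In the third, $\|\xi_+\|^2>3/4$ and at most one coordinate is negative, so $\langle\one,\xi\rangle\ge\sqrt{3/4}-\sqrt{(81/80)^2-3/4}>1/3$.
\end{proof}

Given $M\ge1$ and $\omega>0$, we study the recursion
\begin{equation}\label{model}
z_{n+1}=ax_n+\frac{z_n}\psi,\qquad
v_n=\frac{v_{n-1}+\beta\tau_n\omega\xi_n}{1+\beta\tau_nM\omega^2},\qquad
x_{n+1}=z_{n+1}-\tau_n\bigl(\nabla H(x_n)+(\omega v_n,0)\bigr)
\end{equation}
for $n\ge1$, where $(\tau_n)$ satisfies (A1)--(A3) with $L_n$ computed from $\nabla H$. We use the notation
\[
x_n=(\xi_n,t_n),\quad z_n=(\bar\xi_n,\bar t_n),\quad \lambda_n=1/\ell(\xi_n),\quad m_n=\tau_n\lambda_n,\quad W_n=\det(t_n,\bar t_n).
\]
Let $\ut$ be the smaller of $\kappa^2/(U(1+L)^2)$ and the initial step-size of Algorithm~\ref{alg}. Put $\xi^\circ=-\one/\sqrt2$, $\xi^\perp=(1,-1)/\sqrt2$ and $v^\circ=\sqrt{\beta/a}\,\xi^\perp$. Since \eqref{model} will later be started in the middle of a run, we allow general starting data. We call them \emph{$\delta$-admissible} if
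\[
x_0,x_1,z_1\text{ lie within }\delta\text{ of }(\xi^\circ,0),\qquad v_0=v^\circ,\qquad \tau_{-1},\tau_0\in[\ut,U],\qquad W_1\ne0 .
\]
By (A1) and (A3), $\tau_n\in[\ut,U]$ for as long as the iterates stay in $\Omega$.

The variable $t$ is two-dimensional for the following reason. From $t_{n+1}=\bar t_{n+1}-m_nt_n$ and $\det(t_n,\bar t_{n+1})=W_n/\psi$ we obtain the exact identity
\begin{equation}\label{wronski}
W_{n+1}=-\frac{\tau_n\lambda_n}{\psi}\,W_n .
\end{equation}
Along a bounded run, the geometric mean of $\tau_n\lambda_n$ is therefore asymptotically at most $\psi$, however irregular the step-sizes are.

\subsection{Tracking the rotation}

Define
\begin{gather*}
X_n:=\bigl(\bar\xi_{n+1},\sqrt{a/\beta}\,v_{n-1}\bigr),\qquad s_n:=\sum_{j=1}^{n-1}\tau_j,\qquad \nu:=\omega\sqrt{a\beta-\beta^2M^2\omega^2/4},\\
\gamma(\theta):=\cos\theta\,\xi^\circ-\sin\theta\,\xi^\perp,\qquad \Gamma(\theta):=(\gamma(\theta),-\gamma'(\theta)).
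\end{gather*}

\begin{lemma}\label{lem:track}
Let Assumption~\ref{ass:rule} hold and fix $\Lambda\ge2$. There are $q\in(0,1)$ and $C>0$, independent of $M,\delta,\omega$, with the following property. If $M$ is large enough, and $\delta$ and $M\omega$ are small enough, then every run of \eqref{model} from $\delta$-admissible data stays in $\Omega$. Moreover, with $\varepsilon_n:=\delta q^n+\omega e^{-\omega^2n}$, for all $n\ge1$,
\begin{gather}
\|t_n\|+\|t_{n-1}\|+\|\Delta\xi_n\|+\|\xi_n-\bar\xi_{n+1}\|\le C\varepsilon_n,\label{fast}\\
\bigl\|X_n-e^{-\beta M\omega^2s_n/2}\,\Gamma(\nu s_n)\bigr\|\le C\bigl(M^{-1}+\delta+M\omega\bigr)e^{-\omega^2n}.\label{slow}
\end{gather}
\end{lemma}

\begin{proof}
Put $\chi=\psi^{-1/2}$, $q_0=\max\{\chi,1-(1-\chi)\ut\}$, $q=(1+q_0)/2$ and
\[
V_n:=\|t_n\|+\chi m_{n-1}\|t_{n-1}\|.
\]
For small $\delta$ and $\omega$ we have $q\varepsilon_n\le\varepsilon_{n+1}\le\varepsilon_n\le e^{-\omega^2n}$. We prove by induction that
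\begin{equation}\label{IH}
x_j\in\Omega,\qquad V_j\le A\varepsilon_j,\qquad \|X_j\|\le2e^{-\omega^2j}\qquad(1\le j\le n),
\end{equation}
where $A$ is fixed in Step 2. We assume $\delta\le d$, $A^2(\delta+\omega)\le1$ and $M\omega\le1$. The constants $C$ in Steps 1 and 2 do not depend on $A$. For $n=1$, \eqref{IH} holds if $A\ge(1+2\Lambda U)/q$, and \eqref{slow} is clear. Suppose that \eqref{IH} holds for some $n$.

\emph{Step 1: the increments of $\xi$.} Let $P_j=\omega v_j+\nabla_\xi H(x_j)$. For $j\ge1$,
\[
\xi_{j+1}-\bar\xi_{j+2}=-\tau_jP_j/\psi,\qquad \Delta\xi_{j+1}=\bar\xi_{j+1}-\xi_j-\tau_jP_j .
\]
For $j\le n$ we have $\|\nabla_\xi H(x_j)\|\le C\|t_j\|^2\le C\varepsilon_j$. Thus $\|P_j\|\le C\varepsilon_j$ for $j<n$. It follows that $\|\xi_n-\bar\xi_{n+1}\|\le C\varepsilon_n$, using admissibility if $n=1$. Hence $\|\xi_n\|+\|v_n\|\le Ce^{-\omega^2n}$, and $\|P_n\|\le C\varepsilon_n$ as well. Consequently
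\begin{equation}\label{dxi}
\|\Delta\xi_j\|+\|\xi_j-\bar\xi_{j+1}\|\le C\varepsilon_j\qquad(1\le j\le n+1).
\end{equation}

\emph{Step 2: the stiff variable.} We claim that
\begin{equation}\label{Vrec}
V_{n+1}\le q_0V_n+C\varepsilon_n .
\end{equation}
For $n=1$ this holds because $V_2\le C\delta$. For $j\ge2$, eliminating $\bar t_j$ gives
\begin{equation}\label{three}
t_{j+1}=(1-m_j)t_j+\chi^2m_{j-1}t_{j-1}.
\end{equation}
Fix $m'\in(\bar m,1)$ with $m'(\rho-1/\psi)<1$. The $t$-component of $\nabla H(x_j)$ is $\lambda_jt_j$, so (A2) yields $m_j\|\Delta t_j\|\le\bar m\|\Delta t_j\|+C\|\Delta\xi_j\|$. Therefore
\begin{equation}\label{freeze}
m_j\ge m'\quad\Longrightarrow\quad\|\Delta t_j\|\le C\varepsilon_j\qquad(1\le j\le n).
\end{equation}
Let $n\ge2$. There are three cases.

(a) If $m_n\le1$, then \eqref{three} gives
\begin{equation}\label{tri}
\|t_{n+1}\|\le(1-m_n)\|t_n\|+\chi^2m_{n-1}\|t_{n-1}\|+C\varepsilon_n .
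\end{equation}
Adding $\chi m_n\|t_n\|$ and using $m_n\ge\ut$ proves \eqref{Vrec}.

(b) Let $m_n>1$ and $m_{n-1}<m'$. By (A1) and \eqref{dxi}, $m_n\le\rho(1+C\varepsilon_n)m_{n-1}$. Hence $1-m_n+\chi^2m_{n-1}\ge0$ for small $\delta,\omega$. Now
\[
t_{n+1}=(1-m_n+\chi^2m_{n-1})t_n-\chi^2m_{n-1}\Delta t_n,
\]
and \eqref{freeze} gives \eqref{tri} again.

(c) Let $m_n>1$ and $m_{n-1}\ge m'$. Let $j$ be the largest index in $[2,n-1]$ with $m_j\ge\chi m_{j-1}$, and let $j=1$ if there is none. Going backwards from $n-1$ to $j$, the numbers $m_i$ increase by factors larger than $1/\chi$, and they never exceed $2\Lambda U$. So $n-j\le C$, and $m_i\ge m'$ for $j\le i\le n$. By \eqref{freeze}, $\|\Delta t_i\|\le C\varepsilon_n$ for these $i$. If $j\ge2$, then \eqref{three} reads
\[
(m_j-\chi^2m_{j-1})\,t_j=-\Delta t_{j+1}-\chi^2m_{j-1}\Delta t_j,
\]
where $m_j-\chi^2m_{j-1}\ge(1-\chi)m'$. Thus $\|t_j\|\le C\varepsilon_n$. If $j=1$, the same bound follows from $\|t_1\|\le\delta$ and $n\le C$. Summing the increments gives $\|t_{n-1}\|+\|t_n\|\le C\varepsilon_n$, and so $V_{n+1}\le C\varepsilon_n$.

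This proves \eqref{Vrec}. Fixing $A\ge C/(q-q_0)$, we obtain $V_{n+1}\le A\varepsilon_{n+1}$.

\emph{Step 3: the rotation.} We have $\bar\xi_{j+2}=\bar\xi_{j+1}-a\tau_jP_j$ and $\Delta v_j=\beta\tau_j(\omega\xi_j-M\omega^2v_j)=\mathcal O(\omega e^{-\omega^2j})$. Together with \eqref{dxi} and $\nabla_\xi H(x_j)=\mathcal O(\varepsilon_j^2)$, these give, for $j\le n$,
\[
X_{j+1}=e^{\tau_j\mathcal A}X_j+\mathcal O\bigl(\omega^2e^{-\omega^2j}+\delta q^j\bigr),
\qquad
\mathcal A:=\begin{pmatrix}0&-\sqrt{a\beta}\,\omega I\\ \sqrt{a\beta}\,\omega I&-\beta M\omega^2I\end{pmatrix}.
\]
The square of $\mathcal A+\frac12\beta M\omega^2I$ is $-\nu^2I$. Hence, uniformly in $s\ge0$,
\[
e^{s\mathcal A}=e^{-\beta M\omega^2s/2}\left[\begin{pmatrix}\cos(\nu s)I&-\sin(\nu s)I\\ \sin(\nu s)I&\cos(\nu s)I\end{pmatrix}+\mathcal O(M\omega)\right].
\]
Take $M$ so large that $M':=\beta M\ut/2\ge2$. Propagating the errors, we find
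\[
\|X_{n+1}-e^{s_{n+1}\mathcal A}X_1\|\le C\sum_{j=1}^ne^{-M'\omega^2(n-j)}\bigl(\omega^2e^{-\omega^2j}+\delta q^j\bigr)\le C(M^{-1}+\delta)e^{-\omega^2n}.
\]
Since $\|X_1-\Gamma(0)\|\le\delta$, this proves \eqref{slow} for $n+1$. As $\|\Gamma\|=\sqrt2$ and $\|\gamma\|=1$, \eqref{slow} and \eqref{dxi} give $\|X_{n+1}\|\le2e^{-\omega^2(n+1)}$ and $\|\xi_{n+1}\|\le1+d$, once $M^{-1}+\delta+M\omega$ is small. Also $\|t_{n+1}\|\le A\varepsilon_{n+1}\le1$. The induction is complete, and \eqref{fast} follows from \eqref{IH} and \eqref{dxi}.
\end{proof}

\subsection{Where the iterates accumulate}

\begin{proposition}\label{prop:bias}
Let Assumption~\ref{ass:rule} hold and let $\eta\in(0,1)$. There are $\Lambda\ge2$, $M\ge1$, $\delta\in(0,d]$ and $c,C>0$ with the following property. For each $W>0$ there is $\omega_0>0$ such that, for $\omega<\omega_0$, every run of \eqref{model} from $\delta$-admissible data with $|W_1|\ge W$ satisfies the assertions below, where $N:=\lfloor c/\omega^2\rfloor$.
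\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $n\ge1$, $x_n\in\Omega$, $W_n\neq0$ and $\|x_n\|+\|z_n\|+\|v_n\|\le Ce^{-\omega^2n}$. If $\|(\xi_n)_+\|^2>1/2$, then $\|t_n\|\le C\omega$.
\item Some $n\in[1/\omega,N]$ satisfies $\|\sqrt{a/\beta}\,v_n-\one/\sqrt2\|\le1/80$.
\item We have $\langle\one,\xi_n\rangle\ge1/3$ for all but at most $\eta N$ of the indices $1\le n\le N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the constants.} Set
\begin{gather*}
r=\log\rho,\qquad \vartheta=\min\Bigl\{\frac U2,\frac{\eta\kappa^2}{400U}\Bigr\},\qquad k=\Bigl\lceil\frac{1+\log(U/\vartheta)}r\Bigr\rceil,\\
Q=2r\,|\log(3\psi/\kappa)|+r(r+2)+1 .
\end{gather*}
None of these depends on $\Lambda$. Choose $\Lambda\ge2$ so large that
\[
\Theta:=\log\frac{3\vartheta\Lambda}{2\kappa}\ \ge\ \max\Bigl\{\frac{4(k+1)}3,\ 2r+1,\ \frac{8(k+1)QU}{\vartheta}\Bigr\}.
\]
By Lemma~\ref{lem:track}, we can choose $M$ and $\delta$, and then $c$, so that for small $\omega$
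\begin{equation}\label{circle}
\|X_n-\Gamma(\nu s_n)\|\le d/2,\qquad\|\xi_n-\gamma(\nu s_n)\|\le d\qquad(1\le n\le N+1).
\end{equation}
The formula for $\nabla H$ gives $L_n\le\lambda_n+C(\|t_n\|+\|t_{n-1}\|)$. Let $J$ be an integer with $\rho^J\ut>U$. After decreasing $\delta$, \eqref{fast} ensures that
\begin{equation}\label{vary}
1+L_n\le3\lambda_n,\qquad|\Delta\log\lambda_n|\le C\varepsilon_n\le\frac1{3J}\qquad(n\ge1).
\end{equation}
Below, $o(\cdot)$ refers to $\omega\to0$, with these constants and $W$ fixed.

The first part of (i) follows from Lemma~\ref{lem:track} and \eqref{wronski}. For $n\le\omega^{-1/2}$, \eqref{circle} gives $(\xi_n)_+=0$. For larger $n$ we have $\varepsilon_n\le2\omega$. This proves (i). The angles $\nu s_n$ have increments $\nu\tau_n=o(1)$, and the number of revolutions between the times $1/\omega$ and $N$ tends to infinity. With \eqref{circle}, this proves (ii). It also shows that the set $I:=\{1\le n\le N:\gamma(\nu s_n)\in\R^2_+\}$ satisfies
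\begin{equation}\label{quarter}
\sum_{n\in I}\tau_n=\Bigl(\frac14+o(1)\Bigr)\sum_{n=1}^N\tau_n .
\end{equation}
By Lemma~\ref{lem:H}(ii), $\lambda_n\ge\Lambda/2$ for $n\in I$.

\emph{Step 2: a sum of nonnegative terms.} Put
\[
u_n=\log(3\tau_n\lambda_n/\kappa),\qquad D_n=\log(\rho\tau_{n-1}/\tau_n)\ge0 .
\]
The $u_n$ are bounded independently of $\omega$. Since $(W_n)$ is bounded and $|W_1|\ge W$, \eqref{wronski} gives
\begin{equation}\label{geo}
\sum_{n=1}^Nu_n\le N\log(3\psi/\kappa)+o(N).
\end{equation}
We must exclude that many long steps are offset in \eqref{geo} by very short ones. We claim that, for $n\ge3$,
\begin{equation}\label{sign}
D_n>0\quad\Longrightarrow\quad u_{n+1}+u_{n-2}\ge-r-1 .
\end{equation}
If $D_{n+1}=0$, then $\tau_{n+1}\tau_{n-2}\ge\tau_n\tau_{n-2}\ge\kappa^2/(9\lambda_n^2)$ by (A3) at $n$. If $D_{n+1}>0$, then $\tau_{n+1}\tau_{n-2}\ge\tau_{n+1}\tau_{n-1}/\rho\ge\kappa^2/(9\rho\lambda_{n+1}^2)$ by (A3) at $n+1$. In both cases \eqref{vary} gives \eqref{sign}. Hence
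\[
b_n:=D_n\,(u_{n+1}+u_{n-2}+r+2)\ \ge\ D_n\ \ge\ 0\qquad(n\ge3).
\]
Now $D_n=r-\Delta u_n+\Delta\log\lambda_n$, and the product
\[
\Delta u_n\,(u_{n+1}+u_{n-2})=(u_nu_{n+1}-u_{n-2}u_{n-1})-(u_{n-1}u_{n+1}-u_{n-2}u_n)
\]
telescopes. Moreover $\sum_{n=3}^ND_n=rN+o(N)$ and $\sum_{n\le N}\varepsilon_n=o(N)$. By \eqref{geo},
\begin{equation}\label{budget}
\sum_{n=3}^Nb_n=2r\sum_{n=1}^Nu_n+r(r+2)N+o(N)\le QN .
\end{equation}

\emph{Step 3: long steps are rare on the stiff arc.} Let $n\in I$ with $\tau_n\ge\vartheta$ and $2\le n\le N-k-1$. Then $u_n\ge\Theta$. We claim that
\begin{equation}\label{window}
\sum_{j=n+1}^{n+k+1}b_j\ge\Theta/4 .
\end{equation}
This is clear if $\sum_{j=n+1}^{n+k+1}D_j\ge\Theta/4$. Otherwise $u_j\ge3\Theta/4-(k+1)/3\ge\Theta/2$ for $n\le j\le n+k+1$, and $u_{n-1}\ge u_n-r-1/3\ge\Theta/2$. So $b_j\ge\Theta D_j$ for $n+1\le j\le n+k$. Since
\[
\sum_{j=n+1}^{n+k}D_j=kr-\log(\tau_{n+k}/\tau_n)\ge kr-\log(U/\vartheta)\ge1,
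\]
\eqref{window} holds in this case too.

Each $j$ belongs to at most $k+1$ of the windows in \eqref{window}. By \eqref{budget}, the number of $n\in I$ with $\tau_n\ge\vartheta$ is at most $4(k+1)QN/\Theta+k+2\le\vartheta N/U$. Therefore $\sum_{n\in I}\tau_n\le2\vartheta N$, and \eqref{quarter} gives
\begin{equation}\label{total}
\sum_{n=1}^N\tau_n\le9\vartheta N .
\end{equation}

\emph{Step 4: few iterates see small curvature.} Let $J<n\le N$ and $\lambda_n\le4/3$. By the choice of $J$, some $j\in(n-J,n]$ has $D_j>0$. Take the last one. Then $\lambda_j\le\frac43e^{1/3}<2$ by \eqref{vary}, and (A3) gives $\tau_n\ge\tau_j\ge\kappa^2/(36U)$. By \eqref{total}, at most $J+324U\vartheta N/\kappa^2\le\eta N$ indices $n\le N$ have $\lambda_n\le4/3$. For all the others, $\langle\one,\xi_n\rangle\ge1/3$ by Lemma~\ref{lem:H}(ii).
\end{proof}

\section{Lower bounds for flat averages}\label{sec:lower}

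Fix a rule satisfying Assumption~\ref{ass:rule}, with any values of its parameters, and fix $B\ge1$. Apply Proposition~\ref{prop:bias} with $\eta=1/(24B)$. The exceptional indices in (iii) then carry a $B$-flat weight of at most $1/24$, and they satisfy $\langle\one,\xi_n\rangle\ge-3/2$. Hence every $B$-flat average of the model obeys
\begin{equation}\label{bias}
\langle\one,\widetilde\xi_N\rangle\ge\frac13-\frac1{24}\Bigl(\frac13+\frac32\Bigr)=\frac{37}{144}>\frac14 .
\end{equation}
Both constructions below start from $x_0=(\xi^\circ,(\delta',0))$, where $\delta'=\delta/(4+4\tau_0)$.

\subsection{An explicit family}

By Lemmas~\ref{lem:interp}(ii) and~\ref{lem:H}(i), there is a convex function $\widehat H$ on $\R^4$ with $L$-Lipschitz gradient whose values and gradients on $\Omega$ are those of $H$. For $0<\omega\le1$ and $(w',w'')\in\R^2\times\R$, consider \eqref{prob} with $f=0$ and
\begin{equation}\label{family}
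K(\xi,t)=(\omega\xi,t^{(2)}),\qquad g(w',w'')=\frac{\|w'\|^2}{2M\omega^2}-\langle\one,w'\rangle,\qquad h(x)=\widehat H(x)+\omega\langle\one,\xi\rangle .
\end{equation}
It has the saddle point $x^*=0$, $w^*=0$, $y^*=(-\one,0)$. Take $y_0=(v^\circ-\one,\delta')$. The starting point, the saddle point, $L$ and $\|K\|=1$ do not depend on $\omega$. Thus the constants in Theorem~\ref{thm:upper}(i) are bounded over this family.

\begin{theorem}\label{thm:family}
Under Assumption~\ref{ass:rule}, let $N$ be large enough and apply Algorithm~\ref{alg} to \eqref{family} with $\omega=\sqrt{c/N}$. Then every $B$-flat average satisfies
\[
\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*\ge\frac{\sqrt c}{4\sqrt N},\qquad
\|K\widetilde x_N-\widetilde w_N\|\ge\frac{\sqrt c}{4\sqrt{2N}} .
\]
\end{theorem}

\begin{proof}
The first step gives $z_1=x_0$, $\xi_1=\xi^\circ-\tau_0\omega v^\circ$ and $t_1=\delta'(1-\tau_0,-\tau_0)$. These data are $\delta$-admissible for small $\omega$, with $|W_1|=\tau_0\delta'^2$. For $n\ge1$ we have $y_n=\nabla g(w_n)$. Writing $y_n=(v_n-\one,0)$, we get $w_n'=M\omega^2v_n$, and the iteration is \eqref{model}. Since $\widehat H\ge0$ and $\Phi^*=0$, \eqref{bias} gives
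\[
\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*\ge\langle\one,\omega\widetilde\xi_N-\widetilde w_N'\rangle\ge\tfrac{37}{144}\,\omega-\mathcal O(\omega^2)\ge\omega/4 .
\]
The inner product is at most $\sqrt2\,\|K\widetilde x_N-\widetilde w_N\|$.
\end{proof}

\subsection{A single problem}

Theorem~\ref{thm:family} leaves room for an $\mathcal O(1/N)$ bound whose constant depends on the problem in some other way. Our main result excludes this.

\begin{theorem}\label{thm:single}
Let Assumption~\ref{ass:rule} hold, let $B\ge1$, and let $\mu_N\to0$. There are an instance of \eqref{prob} on $\mathbb H_1=\R^4$, $\mathbb H_2=\R^6$ and a starting point with the following properties. We have $f=0$ and $\|K\|=1$, both $g$ and $\nabla h$ are globally Lipschitz, and Assumption~\ref{ass:saddle} holds. For infinitely many $N$, every $B$-flat average of the iterates of Algorithm~\ref{alg} satisfies
\[
\min\bigl\{\|K\widetilde x_N-\widetilde w_N\|,\ \ \Phi(\widetilde x_N,\widetilde w_N)-\Phi^*,\ \ F(\widetilde x_N)-\Phi^*\bigr\}\ \ge\ \frac{\mu_N}{\sqrt N}.
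\]
\end{theorem}

\begin{proof}
We concatenate smaller and slower copies of \eqref{model}, and then show that the resulting sequence is a run of Algorithm~\ref{alg} on one problem. Write $y=(Y,y',\zeta)\in\R^4\times\R\times\R$ and put
\[
K(\xi,t):=\bigl((0,\xi),\,t^{(2)},\,0\bigr).
\]
Start from $y_0=(0,\delta',0)$. For $n\ge1$ set $y_n'=0$ and $\zeta_n=\zeta_{n-1}-\sigma_n/n^2$. The coordinate $\zeta$ does not act on $x$. It will supply the convexity needed to join the copies.

\emph{Step 1: the stages.} Stage $k$ consists of the indices $T_k\le n<T_{k+1}$. It has a centre $o_k\in\R^2$, a radius $R_k$, a frequency $\omega_k\le1/2$ and a dual centre $Z_k\in\R^2\times\{0\}$. We begin with $T_1=1$, $o_1=0$, $R_1=1$. Define the isometry $\mathcal E_kv=((1-\omega_k^2)^{1/2}v,\ \omega_kv)$ from $\R^2$ into $\R^4$, and
\begin{align*}
H_k(x)&=R_k^2\,H\bigl((x-(o_k,0))/R_k\bigr)\qquad\text{on }\Omega_k:=(o_k,0)+R_k\Omega,\\
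G_k(Y)&=\tfrac12M\omega_k^2\|v\|^2+\omega_k\langle o_k,v\rangle\qquad\text{if }Y=Z_k+\mathcal E_kv,
\end{align*}
with $G_k=+\infty$ off this plane. The point $Z_k$ is determined by $\mathcal E_k^*(Y_{T_k-1}-Z_k)=R_kv^\circ$.

Put $p_0=\nabla H_1(x_0)$. For $n$ in stage $k$, define $z_n$ as in Algorithm~\ref{alg} and set
\begin{gather*}
x_n=z_n-\tau_{n-1}(K^*y_{n-1}+p_{n-1}),\qquad p_n=\nabla H_k(x_n),\\
Y_n=\prox_{\sigma_nG_k}\bigl(Y_{n-1}+\sigma_n(0,\xi_n)\bigr),\qquad w_n=Kx_n-\Delta y_n/\sigma_n .
\end{gather*}
Here $\tau_n$ is given by the rule with $L_n=\|\Delta p_n\|/\|\Delta x_n\|$. Write $Y_n=Z_k+R_k\mathcal E_kv_n$. Evaluating the proximal map shows that $v_n$ and the rescaled points $(x_n-(o_k,0))/R_k$ follow \eqref{model} with $\omega=\omega_k$, where $T_k$ plays the role of the index $1$ and the initial value of $v$ is $v^\circ$. For $k=1$ the starting data are $\delta$-admissible, as in Theorem~\ref{thm:family}.

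The starting data of stage $k$ do not depend on $\omega_k$. We choose $\omega_k$ so small that Proposition~\ref{prop:bias} applies and that the estimates in Steps 2 and 4 hold. Those estimates involve only quantities that are already fixed. Put $N_k=T_k-1+\lfloor c/\omega_k^2\rfloor$.

If stage $k$ were continued forever, it would converge geometrically, by Proposition~\ref{prop:bias}(i). So for all large $T>N_k+1$, the number $R=T^{-6}$ is at most $R_k/5$, the points $x_{T-1},x_T,z_T$ lie within $\delta R$ of $(o_k,0)$, and $\|Y_{T-1}-Z_k\|\le R$. Take such a $T$, also large enough for Step 3, and set
\[
T_{k+1}=T,\qquad R_{k+1}=T^{-6},\qquad o_{k+1}=o_k-R_{k+1}\xi^\circ .
\]
At $x_{T-1}$ and $x_T$, both $\nabla H_k$ and $\nabla H_{k+1}$ equal $(0,t)$, so $L_T$ has the value required by the new model. The determinant is nonzero by \eqref{wronski}, and the step-sizes remain in $[\ut,U]$. Thus stage $k+1$ starts from $\delta$-admissible data.

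Note that $\Omega_{k+1}\subset\Omega_k\cap\{\|\xi-o_k\|\le R_k/2\}$. In particular,
\begin{equation}\label{nested}
H_j(x)=\tfrac12\|t\|^2\quad\text{and}\quad\nabla H_j(x)=(0,t)\qquad\text{for }x\in\Omega_k,\ j<k .
\end{equation}

\emph{Step 2: the function $h$.} Put $h_n=H_k(x_n)$ for $n$ in stage $k$, and count $n=0$ in stage $1$. We verify \eqref{coco} for the family $(x_n,p_n,h_n)$, with $2L$ in place of $L$. Within one stage it holds with $L$, by scaling. Let $i$ be in stage $j$ and $n$ in stage $k>j$.

If $\|(\xi_n-o_k)_+\|^2\le R_k^2/2$, then by \eqref{nested} the data at $n$ are also data of $H_j$. Both inequalities between $i$ and $n$ then hold with $L$.

Otherwise $\|t_n\|\le CR_k\omega_k$, by Proposition~\ref{prop:bias}(i). Then $(x_n,p_n,h_n)$ is within $\mathcal O(\omega_k)$ of $((\xi_n,0),0,0)$, uniformly in $n$, and the latter is a data point of $H_j$. Both inequalities between this point and $i$ hold with $L$. With $2L$ they have the slack $\|p_i\|^2/(4L)$, which is positive because $t_i\ne0$. There are finitely many $i<T_k$, so a small $\omega_k$ preserves all these inequalities.

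Lemma~\ref{lem:interp}(ii) now gives a convex $h$ with $2L$-Lipschitz gradient and $\nabla h(x_n)=p_n$ for all $n\ge0$.

\emph{Step 3: the function $g$.} For $n$ in stage $k$, the first block of $w_n$ is
\[
S_n=(0,\xi_n)-\Delta Y_n/\sigma_n\in\partial G_k(Y_n),
\]
and its last coordinate is $n^{-2}$. The sequence $(\zeta_n)$ decreases to a limit $\zeta_\infty\ge\zeta_1-\beta U$. Let $\Psi$ be the convex function on $[\zeta_\infty,\zeta_1]$ with $\Psi(\zeta_\infty)=0$ whose derivative interpolates the values $\Psi'(\zeta_n)=n^{-2}$ linearly. Put $g_n^*=G_k(Y_n)+\Psi(\zeta_n)$. We verify
\begin{equation}\label{ginterp}
g_n^*\ge g_i^*+\langle w_i,y_n-y_i\rangle\qquad(i,n\ge1).
\end{equation}
The coordinate $y'$ contributes nothing. Within one stage, \eqref{ginterp} follows from the convexity of $G_k$ and $\Psi$.

Suppose that one of $i,n$ is in stage $j$ and the other is at least $T=T_{j+1}$. The triple $(Z_j,(0,o_j),0)$ consists of a point, a subgradient and the value of $G_j$; call it the centre of stage $j$. By Proposition~\ref{prop:bias}(i) and Step 1, every triple $(Y_l,S_l,G_k(Y_l))$ of stage $k$ is within $CR_k$ of its centre, and for $k\ge2$ this centre is within $CR_k$ of the previous one. Here $C$ does not depend on the choices made in the construction. As $R_{k+1}\le R_k/5$, all triples are bounded, and those later than stage $j$ lie within $CR_{j+1}$ of the centre of stage $j$. Hence the $Y$-part of \eqref{ginterp} fails by at most $C'R_{j+1}=C'T^{-6}$. On the other hand, integrating over $[\zeta_T,\zeta_{T-1}]$ alone gives
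\[
\Psi(\zeta_n)-\Psi(\zeta_i)-\Psi'(\zeta_i)(\zeta_n-\zeta_i)\ge\frac{\zeta_{T-1}-\zeta_T}2\Bigl(\frac1{(T-1)^2}-\frac1{T^2}\Bigr)\ge\frac{\beta\ut}{T^5}.
\]
So \eqref{ginterp} holds provided every $T_{j+1}$ is at least $C'/(\beta\ut)$.

Let $g$ be given by Lemma~\ref{lem:interp}(i). The relations $y_n\in\partial g(w_n)$ and $y_n=y_{n-1}+\sigma_n(Kx_n-w_n)$ characterise Step 3 of Algorithm~\ref{alg}. By induction, our sequence is the run of Algorithm~\ref{alg} on the problem with data $f=0$, $g$, $h$, $K$.

The iterates converge: $x_n\to x^*=(\lim o_k,0)$, $y_n\to y^*=(\lim Z_k,0,\zeta_\infty)$ and $w_n\to w^*=Kx^*$. Also $p_n\to0$ and $g_n^*\to0$. In the limit,
\[
\nabla h(x^*)=0=K^*y^*,\qquad y^*\in\partial g(w^*),\qquad g(w^*)=\langle y^*,Kx^*\rangle=0 .
\]
In particular, $(x^*,w^*,y^*)$ is a saddle point.

\emph{Step 4: the errors at $N=N_k$.} Let $e=((\one,0),0,0)\in\R^6$, so that $K^*e=0$. For $T_k<n\le N$,
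\[
\langle e,Kx_n-w_n\rangle=(1-\omega_k^2)^{1/2}\bigl\langle\one,\ \omega_k(\xi_n-o_k)-M\omega_k^2R_kv_n\bigr\rangle .
\]
As $\omega_k\to0$, the indices $n\le T_k$ have total weight $\mathcal O(\omega_k^2)$ and bounded terms. The count that gave \eqref{bias} therefore shows, for small $\omega_k$ and all $B$-flat weights, that
\begin{equation}\label{stagebias}
\langle\one,\widetilde\xi_N-o_k\rangle\ge\frac{R_k}4,\qquad\|\widetilde\xi_N-o_k\|\le2R_k,\qquad
\langle e,K\widetilde x_N-\widetilde w_N\rangle\ge\frac{R_k\omega_k}4 .
\end{equation}
The last inequality bounds the feasibility violation from below by $R_k\omega_k/(4\sqrt2)$.

For the primal gap, let $n\ge1/\omega_k$ be the index of stage $k$ given by Proposition~\ref{prop:bias}(ii). Then $\Psi(\zeta_n)\le\beta Un^{-2}\le\beta U\omega_k^2$. Since $x^*$ minimises $h$ and $g(w^*)=0$,
\begin{align*}
F(\widetilde x_N)-\Phi^*\ge g(K\widetilde x_N)&\ge\langle y_n,K\widetilde x_N\rangle-g_n^*
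=\omega_kR_k\langle v_n,\widetilde\xi_N-o_k\rangle-\mathcal O(\omega_k^2)\\
&\ge\sqrt{\beta/a}\,\Bigl(\frac1{4\sqrt2}-\frac1{40}\Bigr)R_k^2\omega_k-\mathcal O(\omega_k^2)\ \ge\ \frac{\sqrt{\beta/a}}7\,R_k^2\omega_k .
\end{align*}

For the objective residual, replace $g$ by $g-\langle y^*+e,\cdot\rangle$ and $y_0$ by $y_0-y^*-e$. Because $K^*(y^*+e)=0$, this translates the dual iterates and the multiplier, and leaves $F$, $x_n$, $w_n$ and $\tau_n$ unchanged. The new value of $\Phi(x,w)-\Phi^*$ is the old value of $\mathbb J(x,w,y^*)$ plus $\langle e,Kx-w\rangle$. By \eqref{stagebias}, it is at least $R_k\omega_k/4$ at $(\widetilde x_N,\widetilde w_N)$.

Finally, $\omega_k\ge\sqrt{c/(2N_k)}$ and $\mu_{N_k}\to0$ as $\omega_k\to0$, while $R_k$ is fixed before $\omega_k$. Thus a small $\omega_k$ makes all three lower bounds at least $\mu_{N_k}/\sqrt{N_k}$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:single}, together with Lemma~\ref{lem:rules}, answer our question.

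\begin{corollary}
For aEGRPDA and PF-GRPDA, the residuals of the arithmetic mean are $\mathcal O(1/N)$ on every problem satisfying Assumption~\ref{ass:saddle} if and only if $\psi=\varphi$. For $\psi<\varphi$, and for AE-GRPDA with any admissible parameters, they are $o(1/\sqrt N)$ on every such problem, and there is no sequence $\mu_N\to0$ for which either residual is always $\mathcal O(\mu_N/\sqrt N)$.
\end{corollary}

\begin{remark}
In both constructions $\det(t_{n-1},t_n)\ne0$ for all $n\ge1$. Consecutive iterates are therefore distinct, and the convention adopted when $x_n=x_{n-1}$, which is different in \cite{SV}, plays no role.
\end{remark}

\begin{remark}
The smoothness constant in Theorem~\ref{thm:single} depends on $B$ and on the parameters, but not on $(\mu_N)$. For \eqref{ruleA} and \eqref{ruleB} it has to grow with $B$, because the weights of Remark~\ref{rem:weighted} are $(U/\tau_{\inf})$-flat. The value produced by our proof is very large, and we have not tried to reduce it.
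\end{remark}

\section{Conclusion}

We have shown that letting the step-sizes of the golden ratio primal--dual algorithm recover lowers the rate of the arithmetic mean from $\mathcal O(1/N)$ to $o(1/\sqrt N)$, and that the latter rate is sharp for a fixed problem in four variables. A step-size cap does not prevent the loss, and neither do tail or polynomial averages. Weighting the iterates by their step-sizes does. Two questions are left open.

\begin{itemize}
\item \textbf{Small curvature.} Our examples use an oscillation that is unstable at the largest permitted step-size. When the Lipschitz constant of $\nabla h$ is small compared with $\sqrt\beta\|K\|$, this mechanism is absent, and we do not know the exact rate.
\item \textbf{More regular data.} The problem in Theorem~\ref{thm:single} has structure at infinitely many scales. It remains to decide whether the $\mathcal O(1/N)$ rate can fail on a single semialgebraic problem, or on a Poisson imaging model of the kind tested in \cite{SV}.
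\end{itemize}

\end{document}
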